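\documentclass[authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{property}{Property}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\WAD}{\textsc{MinWAllDiff}}
\newcommand{\SP}{\textsc{ShortestPath}}
\newcommand{\WIS}{\textsc{MaxWIS}}
\newcommand{\primal}{\mathcal{P}}
\newcommand{\dual}{\mathcal{D}}

\title{How many rounds of reduced cost filtering?\\ (applied to stable sets, shortest paths and assignments)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Reduced costs are a standard tool for filtering a global constraint with a cost variable. For a constraint with $n$ variables and an ideal formulation, Claus, Cambazard, Apeloig and Hoppenot showed that $n$ dual solutions give all the exact reduced costs, and that $n$ can be necessary. A solver, however, deletes the filtered values, propagates, and continues with what is left. We ask how much is gained by working in such rounds.

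The goal is to remove every value whose exact reduced cost exceeds $\alpha$ times the gap between the cost bound and the optimum. The case $\alpha=1$ is Arc-Consistency (AC). Without rounds, the three constraints studied by Claus et al.\ all need about $n/\alpha$ dual solutions. With rounds, they behave in three different ways. Stable sets in chordal graphs still need about $n/\alpha$. Shortest paths need $n^{1/\alpha}$, up to a factor polynomial in $\alpha$. The minimum weight alldifferent constraint needs $\lceil n/\alpha^2\rceil$, up to a factor polylogarithmic in $n$. In this last case, one optimal dual solution followed by AC on the constraint without costs achieves $\alpha=O(\sqrt n\log^2 n\log\log n)$. A dual solution alone only achieves $\alpha=n$, and the exponent $1/2$ is optimal.
\end{abstract}
\maketitle

\section{Introduction}

Reduced cost based filtering removes a value when a dual solution of a linear relaxation proves that using it is too expensive \citep{focacci}. The outcome depends on the dual solution, and several authors have studied how to choose it \citep{sellmann04,bajgiran,delima}. For a constraint with an ideal formulation and no costs, one linear program is enough to achieve Arc-Consistency (AC) \citep{german}. With assignment costs, \citet{claus22}, extending \citet{claus20}, proved that $n$ dual solutions provide all the exact reduced costs, where $n$ is the number of variables. They also proved that this number cannot be lowered. Their examples are the minimum weight alldifferent constraint (\WAD), paths in acyclic graphs (\SP) and weighted stable sets in chordal graphs (\WIS).

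In that analysis, all dual solutions belong to the initial linear program, and each value must be filtered by its own reduced cost. A solver has two more resources. After some values are deleted, others may lose all their supports and disappear by ordinary propagation. Moreover, each deletion removes a dual constraint, so new dual solutions become available. We call a \emph{round} the use of one dual solution followed by propagation. Iterations of this kind were recently tested on set covering by \citet{yamagishi}. We know of no worst case analysis of them.

We ask how many rounds are needed for a given quality of filtering. The quality is an integer $\alpha\ge1$: every value whose exact reduced cost exceeds $\alpha$ times the gap must be removed. This is in the spirit of the approximated consistency of \citet{sellmann03}, where the error is measured against the cost bound rather than the gap. It also measures the progress of the anytime filtering advocated by \citet{claus22}.

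Our first contribution is a set of nearly matching bounds for the three constraints (Table~\ref{tab}). They all need about $n/\alpha$ dual solutions without rounds, but rounds separate them. For $\alpha=1$, we also show that \WAD{} can need $n$ rounds (Property~\ref{prop:exact}). This does not follow from the lower bound of \citet{claus22}, which concerns exact reduced costs. In their instance these are all 0 or 1, and one dual solution achieves AC for any integer cost bound.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c}
 & Rounds necessary & Rounds sufficient\\\hline
\WIS{} (Theorem \ref{thm:wis}) & $\lceil (n-2)/\alpha\rceil$ & $\lceil n/\alpha\rceil$\\
\SP{} (Theorem \ref{thm:sp}) & $\lfloor (n/2)^{1/\alpha}\rfloor/\alpha^2$ & $\alpha\,(n+1)^{1/\alpha}$\\
\WAD{} (Theorem \ref{thm:wad}) & $(\lfloor n/(\alpha+1)\rfloor-1)/\alpha$ & $\lceil n\,\mathrm{polylog}(n)/\alpha^2\rceil$
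\end{tabular}
\caption{Worst case number of rounds for quality $\alpha$.}\label{tab}
\end{table}

Our second contribution, which is the main one, is the form of the upper bound for \WAD. It uses only optimal dual solutions of the \emph{initial} linear program and a single final call to the \textsc{AllDiff} propagator of \citet{regin}. With $k\le n$ dual solutions, this call improves the guarantee from $n/k$ to $\sqrt{n/k}$, up to logarithmic factors. Choosing each dual solution after the previous deletions can save no more than these factors. Two known tools are used in the proofs: the labelling behind the depth reduction of \citet{valiant}, and separated decompositions of digraphs \citep{seymour,haeupler}.

Section~\ref{sec:prelim} gives the definitions. Section~\ref{sec:analysis} analyses a single round. The three constraints are treated in Sections~\ref{sec:wis}, \ref{sec:sp} and~\ref{sec:wad}.

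\section{Preliminaries on Arc-Consistency and linear programs}\label{sec:prelim}

We follow the framework of \citet{claus22}. Let $C(X_1,\dots,X_n)$ be a constraint and $B$ the set of \textbf{pairs} $ij$ with $j\in D(X_i)$. A \textbf{support} is a solution of $C$, seen as a set of pairs. Initially, every pair belongs to a support. Pair $ij$ has a cost $c_{ij}$, and the weighted constraint asks for a support of total cost at most $\overline Z$. We assume an \textbf{ideal formulation} $(\primal)$, whose feasible region is the convex hull of the characteristic vectors of the supports. Its dual is $(\dual)$:
$$(\primal)\ \ z^*=\min\{cx: Ax\ge b,\ x\ge0\},\qquad (\dual)\ \ \max\{ub: uA\le c,\ u\ge0\}.$$
Equality rows have free dual variables. The \textbf{reduced cost} of $ij$ is $r_{ij}(u)=c_{ij}-uA_{ij}$. A feasible dual solution $u$ \textbf{filters} $ij$ if $ub+r_{ij}(u)>\overline Z$.

The \textbf{exact reduced cost} $R_{ij}$ is the minimum cost of a support containing $ij$, minus $z^*$. It always refers to the initial domains. We use the following result.

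\begin{property}[{\citealp[Corollary 2 and Property 5]{claus22}}]\label{prop:claus}
For each variable $X_i$, there is an optimal solution $u^i$ of $(\dual)$ such that $r_{ij}(u^i)=R_{ij}$ for all $ij\in B$.
\end{property}

The \textbf{gap} is $\Delta=\overline Z-z^*$. If $\Delta\le0$, the average of the $u^i$ achieves AC, so we assume $\Delta>0$. Throughout, $n\ge3$ and $\alpha$ is a positive integer. A pair is \textbf{$\alpha$-inconsistent} if $R_{ij}>\alpha\Delta$. Thus AC consists in removing the 1-inconsistent pairs.

\begin{definition}[Round]
Let $B'\subseteq B$ be the set of remaining pairs. A round chooses a feasible dual solution $u$ of $(\primal)$ restricted to the columns of $B'$, and deletes the pairs filtered by $u$. It then \textbf{propagates}: it deletes the pairs that no longer belong to any support of $C$, costs being ignored.
\end{definition}

For each type of constraint, $\rho(n,\alpha)$ is the smallest $k$ such that, in every instance with at most $n$ variables, some sequence of at most $k$ rounds deletes all the $\alpha$-inconsistent pairs. The number $\sigma(n,\alpha)$ is defined likewise without rounds: each $\alpha$-inconsistent pair must be filtered by one of $k$ feasible solutions of $(\dual)$. These solutions stay feasible when columns are deleted, so $\rho\le\sigma$.

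\begin{example}[The three constraints]\label{ex:three}
For \WAD, there are $n$ values and the supports are the perfect matchings between variables and values. The dual objective is $\sum_i u_i+\sum_j u'_j$, and $r_{ij}=c_{ij}-u_i-u'_j$.

For \SP, the pairs are the arcs of an acyclic graph with $n+1$ vertices, and the supports are the $s$-$t$ paths. As in \citet{claus22}, the dummy values of unvisited vertices are left out. The dual objective is $u_s$, and $r_{ij}=c_{ij}-u_i+u_j$ with $u_t=0$.

For \WIS, the variables are 0/1 and describe a stable set of a chordal graph. The cost $c_{i1}$ is minus the weight of vertex $i$, and $c_{i0}=0$. The clique inequalities and the equations $x_{i0}+x_{i1}=1$ give an ideal formulation.
\end{example}

\section{Analysis of a round}\label{sec:analysis}

All our lower bounds come from the next lemma. It applies to any dual solution, optimal or not.

\begin{lemma}[Pairs filtered together]\label{lem:nec}
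Suppose that a support is present at the start of a round and contains $m\ge1$ pairs filtered by the dual solution $u$ of this round. Then its cost is greater than $z^*+m\Delta$. In particular, no pair of a support of cost at most $\overline Z$ is ever deleted.
\end{lemma}
\begin{proof}
By induction on the rounds, a support of cost $z^*$ is still present, so $ub\le z^*$. The characteristic vector $x$ of the given support satisfies
$$cx\ \ge\ ub+r(u)x\ >\ ub+m(\overline Z-ub)\ =\ \overline Z+(m-1)(\overline Z-ub)\ \ge\ z^*+m\Delta .$$
A support of cost at most $\overline Z$ thus has no filtered pair, and it also survives propagation.
\end{proof}

\begin{property}[Averaging]\label{prop:avg}
For any constraint with an ideal formulation, there are $\lceil n/\alpha\rceil$ optimal solutions of $(\dual)$ that together filter all the $\alpha$-inconsistent pairs.
\end{property}
\begin{proof}
Split the variables into $\lceil n/\alpha\rceil$ groups of size at most $\alpha$. For each group, let $u$ be the average of its solutions $u^i$ from Property~\ref{prop:claus}. It is optimal, and $r_{ij}(u)\ge R_{ij}/\alpha$ for every $X_i$ of the group.
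\end{proof}

For \WAD{} and \SP, Lemma~\ref{lem:nec} has a converse, which we state in the usual language of cycles. Fix an optimal dual solution $u^0$. The \textbf{digraph of the constraint} $G$ has an arc $(i,j)$ of weight $w_{ij}=r_{ij}(u^0)/\Delta\ge0$ for each pair $ij$, with the following conventions.
\begin{itemize}
\item For \WAD, the values are renamed so that $X_i=i$ is a support of minimum cost. Its pairs are loops of weight 0, which are never deleted. Supports are the sets of disjoint cycles covering the vertices, and any cycle can be completed by loops.
\item For \SP, the vertices $s$ and $t$ are merged. Supports are the cycles.
\end{itemize}
Cycles are directed and simple, and are seen as sets of arcs. In both cases $G$ has $n$ vertices, and a support of weight $W$ costs $z^*+\Delta W$. Therefore $R_{ij}/\Delta$ is the minimum weight of a cycle, or equivalently of a closed walk, through $(i,j)$. Propagation deletes exactly the arcs that lie on no cycle.

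\begin{lemma}[Filtering a set of arcs]\label{lem:suf}
Let $F$ be a set of remaining arcs. Suppose that $w(\Gamma)>|\Gamma\cap F|$ for every remaining cycle $\Gamma$ that meets $F$. Then an optimal dual solution of the current linear program filters all of $F$.
\end{lemma}
\begin{proof}
For some $\eta>0$, subtracting $1+\eta$ from the weights of $F$ creates no negative cycle. Shortest path potentials $\pi$ then give $w_{ij}+\pi_i-\pi_j\ge0$ on all remaining arcs, and $w_{ij}+\pi_i-\pi_j>1$ on $F$.

Start from $u^0$. For \WAD, subtract $\Delta\pi_i$ from $u_i$ and add it to $u'_i$. For \SP, shift $\pi$ so that $\pi_s=0$ and subtract $\Delta\pi_i$ from $u_i$. The objective is still $z^*$, and the reduced costs become $\Delta(w_{ij}+\pi_i-\pi_j)$.
\end{proof}

This dual solution may filter more than $F$, which is harmless in what follows.

\begin{example}[The effect of propagation]
Take $\Delta=1$. Let $G$ consist of a cycle with $n$ arcs and total cost $\alpha+1$, together with loops of cost 0. There is a loop at every vertex for \WAD, and only the loop given by an arc $(s,t)$ for \SP. The $n$ arcs of the cycle are $\alpha$-inconsistent. By Lemma~\ref{lem:nec}, a dual solution filters at most $\alpha$ of them. With Property~\ref{prop:avg}, this gives for both constraints
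$$\sigma(n,\alpha)=\lceil n/\alpha\rceil .$$
Yet one round is enough here: one arc is filtered and propagation deletes the others.
\end{example}

\section{Application to stable sets in chordal graphs}\label{sec:wis}

For this constraint, rounds bring almost nothing in the worst case.

\begin{theorem}[Rounds for \WIS]\label{thm:wis}
In chordal graphs,
$$\lceil (n-2)/\alpha\rceil\le\rho(n,\alpha)\le\sigma(n,\alpha)\le\lceil n/\alpha\rceil .$$
\end{theorem}
\begin{proof}
The upper bound is Property~\ref{prop:avg}. For the lower bound, take two adjacent vertices $x,y$ of weight $\alpha+1$. Join both to $n-2$ pairwise non adjacent vertices $v_i$ of weight 0. This graph is chordal. Let $\Delta=1$.

The optimal stable sets $\{x\}$ and $\{y\}$ together use every pair except the pairs $(v_i,1)$. So only the latter can be deleted, and they are $\alpha$-inconsistent. Any non empty set of remaining pairs $(v_i,1)$ extends to a remaining support of cost $z^*+\alpha+1$. Hence propagation deletes none of them, and by Lemma~\ref{lem:nec} a round filters at most $\alpha$.
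\end{proof}

\section{Application to shortest paths}\label{sec:sp}

Here the gain is large. For instance, $O(\sqrt n)$ rounds are enough for $\alpha=2$. For $\alpha=\lceil\log_2(n+1)\rceil$, $\alpha$ rounds are enough.

\begin{theorem}[Rounds for \SP]\label{thm:sp}
$$\lfloor (n/2)^{1/\alpha}\rfloor/\alpha^2\ \le\ \rho(n,\alpha)\ \le\ \alpha\left(\lceil (n+1)^{1/\alpha}\rceil-1\right).$$
\end{theorem}
\begin{proof}[Proof of the upper bound]
Scale the costs so that $\Delta=1$. Let $d$ be the distance for $w$ in the initial acyclic graph, and let $\beta=\lceil (n+1)^{1/\alpha}\rceil$. Number the vertices from $0$ to $n$ in topological order, and write the numbers with $\alpha$ digits in base $\beta$. As in \citet{valiant}, arcs are handled according to the first digit where their ends differ.

There are $\alpha$ phases of $\beta-1$ rounds. After phase $j$, the following will hold:
\begin{itemize}
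\item[$(I_j)$] the two ends of each remaining arc $e$ with $R_e>j$ have the same first $j$ digits.
\end{itemize}
Statement $(I_0)$ is trivial, and $(I_\alpha)$ means that no $\alpha$-inconsistent arc remains.

Assume $(I_{j-1})$, and call \emph{prefix} the first $j-1$ digits. For $1\le a<\beta$, let $F_a$ be the set of remaining arcs $e$ with $R_e>j$ whose head has $j$-th digit $a$ and whose tail has a smaller $j$-th digit. Deleting all the $F_a$ gives $(I_j)$. It remains to check that each $F_a$ satisfies Lemma~\ref{lem:suf}.

Let $P$ be a remaining $s$-$t$ path, and let $e_1,\dots,e_m$ be its arcs in $F_a$, in order, with $m\ge1$. The tail of $e_{i+1}$ does not precede the head of $e_i$, but it has a smaller $j$-th digit. So their prefixes differ, and some arc $f$ of $P$ between them changes the prefix. By $(I_{j-1})$ we have $R_f\le j-1$. The tail $x_i$ of $f$ therefore satisfies $d(s,x_i)+d(x_i,t)\le j-1$.

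Put $x_0=s$ and $x_m=t$. The subpath $P_i$ from $x_{i-1}$ to $x_i$ contains $e_i$, so
$$d(s,x_{i-1})+w(P_i)+d(x_i,t)\ \ge\ R_{e_i}\ >\ j .$$
Summing over $i$ gives $w(P)+(m-1)(j-1)>mj$. Hence $w(P)>m$.
\end{proof}

\begin{proof}[Proof of the lower bound]
Let $\beta=\lfloor (n/2)^{1/\alpha}\rfloor$. Since $\rho\ge1$, we can assume $\beta\ge2$. Start with an arc $(s,t)$ of cost 0 and an $s$-$t$ path with $\beta$ arcs and total cost $\alpha+1$. This path is the \emph{branch} of level 0.

For each arc $e$ of a branch of level $j<\alpha$, add a path with the same ends as $e$, new inner vertices and total cost $c_e+\alpha$. It is a branch of level $j+1$, and a \emph{child} of the former. It has $\beta$ arcs if $j+1<\alpha$, and two arcs otherwise. The cost of a branch is put on its first arc. The graph is acyclic and has $2\beta^\alpha+1\le n+1$ vertices. Let $\overline Z=\Delta=\alpha+1$.

Every $s$-$t$ path other than $(s,t)$ is obtained from the branch of level 0 by repeatedly replacing an arc with the corresponding child. Each replacement adds $\alpha$ to the cost. Thus the arcs of level $\alpha$ have $R_e=\alpha+1+\alpha^2>\alpha\Delta$.

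Consider $k<\beta/\alpha^2$ rounds. A branch is \emph{intact} as long as none of its arcs is deleted. The branch of level 0 stays intact by Lemma~\ref{lem:nec}. Suppose that a branch $Q$ of level $j<\alpha$ and all its ancestors stay intact until the end. We show that a child of $Q$ does too.

In a given round, let $m$ be the number of intact children of $Q$ that have a filtered arc. If $m\ge1$, a remaining path of cost $\alpha+1+\alpha(j+m)$ contains these $m$ children. By Lemma~\ref{lem:nec}, this cost exceeds $m(\alpha+1)$. So $m<\alpha+1+\alpha j\le\alpha^2+1$. The other intact children still lie on $s$-$t$ paths and survive propagation. In total, at most $k\alpha^2<\beta$ children of $Q$ lose an arc.

By induction, a branch of level $\alpha$ stays intact, so $k$ rounds are not enough.
\end{proof}

\section{Application to the minimum weight alldifferent constraint}\label{sec:wad}

We start with the lower bounds, and then construct the dual solutions.

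\subsection{Lower bounds}

Instances are described by a digraph with non negative costs. A loop of cost 0 is understood at each vertex, so $z^*=0$.

\begin{property}[AC can require $n$ rounds]\label{prop:exact}
For \WAD{} and $n\ge11$, we have $\rho(n,1)=n$.
\end{property}
\begin{proof}
The upper bound is Property~\ref{prop:avg}. For the lower bound, the vertices are the integers modulo $n$. The arcs $e_i=(i,i+1)$ have cost 1. Any two vertices at cyclic distance at least 3 are joined in both directions by arcs of cost 2. Let $\Delta=4$. The arcs of cost 2 lie on cycles of cost 4, so they are never deleted.

Each $e_i$ is inconsistent. Indeed, a cycle through $e_i$ with no arc of cost 2 costs $n$. With one such arc, it has at least three arcs of cost 1 and costs at least 5. With two or more, it also costs at least 5. The cycle $(i,i+1,i+8)$ shows that $e_i$ is never deleted by propagation.

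Any two arcs $e_i$ lie on a cycle of cost at most $8=2\Delta$ whose other arcs have cost 2. By symmetry, it is enough to check this for $e_0$ and $e_j$ with $1\le j\le n/2$. Take the cycle $(0,1,2,8)$ if $j=1$, the cycle $(0,1,8,j,j+1)$ if $j\in\{2,3\}$, and the cycle $(0,1,j,j+1)$ if $j\ge4$. By Lemma~\ref{lem:nec}, a round deletes at most one $e_i$.
\end{proof}

\begin{property}\label{prop:low}
For \WAD, $\rho(n,\alpha)\ge(\lfloor n/(\alpha+1)\rfloor-1)/\alpha$.
\end{property}
\begin{proof}
Let $a=\alpha+1$ and $m=\lfloor n/a\rfloor-1$, and assume $m\ge1$. Let $\Delta=1$. The vertices are the integers modulo $(m+1)a$, placed on a circle.
\begin{itemize}
\item For $0\le i<ma$, the arc $(i,i+1)$ costs 0 and its reverse costs 1.
\item For $ma\le i<(m+1)a$, the arc $(i,i+1)$ costs 1 and its reverse costs 0.
\item For $1\le j\le m$, there is a \emph{chord} $((j-1)a,\,ja)$ of cost 0.
\end{itemize}
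The arcs of the circle lie on cycles of cost 1, so they are never deleted.

A cycle through a chord must return from $ja$ to $(j-1)a$. Either it follows the whole path $ma,ma+1,\dots,0$, or it uses at least $a$ arcs $(i+1,i)$ with $i<ma$. In both cases it costs at least $a$, so the chords are $\alpha$-inconsistent.

Any set of remaining chords lies on a remaining cycle of cost $a$, which goes once around the circle. Hence propagation deletes no chord, and by Lemma~\ref{lem:nec} a round filters at most $\alpha$ of them.
\end{proof}

\subsection{Construction of the dual solutions}

Let $V$ be the vertex set of $G$, and $d$ the distance for $w$ in the initial digraph (possibly infinite). We call the $\alpha$-inconsistent arcs \emph{long}. Every closed walk through a long arc has weight greater than $\alpha$. Thanks to propagation, it is enough to filter a set of arcs that meets every cycle through a long arc.

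Ignoring logarithmic factors, the plan is as follows. Apart from the arcs of large weight, this set is a union of $n/\alpha$ sets called \emph{fences}. A cycle pays a weight of $\alpha$ each time it uses a given fence. By Lemma~\ref{lem:suf}, one dual solution can then filter $\alpha$ fences.

The parameters are
$$h=\lceil\log_2 n\cdot\ln(4\ln n)\rceil,\quad L=\frac{\alpha}{4h},\quad T=\lceil8\ln n\rceil,\quad\theta=2(T+1),\quad\kappa=\frac{L}{8\theta}.$$
An arc is \emph{heavy} if its weight exceeds $\theta$. A non empty set $Y\subseteq V$ is a \emph{cluster} if some vertex $a$ satisfies $d(a,y)+d(y,a)\le\alpha/2$ for all $y\in Y$. A sequence $Y_1,\dots,Y_p$ of disjoint vertex sets is \emph{separated} if $d(x,y)>L$ whenever $x\in Y_j$, $y\in Y_i$ and $i<j$.

\begin{lemma}[Fence of a cluster]\label{lem:cluster}
Let $F$ be the set of long arcs whose head is in a given cluster. Every cycle $\Gamma$ satisfies $|\Gamma\cap F|\le2w(\Gamma)/\alpha$.
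\end{lemma}
\begin{proof}
Let $y_1,\dots,y_m$ be the heads of the arcs of $\Gamma\cap F$ in cyclic order, with $m\ge1$ and $y_0=y_m$. They cut $\Gamma$ into walks $P_i$ from $y_{i-1}$ to $y_i$, each ending with a long arc. With $a$ as in the definition of the cluster, $d(a,y_{i-1})+w(P_i)+d(y_i,a)>\alpha$. Summing gives $w(\Gamma)+m\alpha/2>m\alpha$.
\end{proof}

There may be too many clusters to give each its own fence. We therefore order them, so that consecutive ones can share a fence. The next lemma is a deterministic variant of Theorem 2.2 of \citet{haeupler}, and we claim no novelty for it. Its proof uses the region growing of \citet{seymour} and an induction familiar from metric Ramsey theory \citep{bartal}.

\begin{lemma}[Ordering the clusters]\label{lem:order}
Every non empty set $S\subseteq V$ contains a separated sequence of clusters with at least $|S|/4$ vertices in total.
\end{lemma}
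\begin{proof}
Let $\varepsilon=1/\log_2n$ and $N=|S|$. We obtain $N^{1-\varepsilon}/2$ vertices by induction on $N$. This is enough since $N^{\varepsilon}\le2$.

Pick $a\in S$. Let $O_i=\{v\in S:d(a,v)\le iL\}$ and $I_i=\{v\in S:d(v,a)\le iL\}$. If $O_h$ and $I_h$ both have at least $3N/4$ vertices, then $O_h\cap I_h$ is a cluster with at least $N/2$ vertices and we are done. This includes the case $N=1$. Otherwise we can assume $|O_h|<3N/4$, since the other case follows by reversing the arcs and the sequence.

Let $\ell_i=\ln(N/|O_i|)$, so that $\ell_0\le\ln n$ and $\ell_h>\ln(4/3)>1/4$. If $\ell_{i+1}<(1-\varepsilon)\ell_i$ for all $i<h$, then $\ell_h\le e^{-\varepsilon h}\ln n\le1/4$, a contradiction. So some $i<h$ has $\ell_{i+1}\ge(1-\varepsilon)\ell_i$, that is,
$$|O_i|^{1-\varepsilon}\ge|O_{i+1}|\,N^{-\varepsilon}.$$
The sets $S\setminus O_{i+1}$ and $O_i$ are non empty and smaller than $S$. Apply the induction to both, and list the clusters of $S\setminus O_{i+1}$ first. The sequence is separated, because $d(x,y)>L$ for $x\in O_i$ and $y\in S\setminus O_{i+1}$. Twice its number of vertices is at least
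$$|O_i|^{1-\varepsilon}+(N-|O_{i+1}|)^{1-\varepsilon}\ \ge\ |O_{i+1}|N^{-\varepsilon}+(N-|O_{i+1}|)N^{-\varepsilon}\ =\ N^{1-\varepsilon}.$$
\end{proof}

We now come to the key step. The arcs leaving a block of consecutive clusters do not make a suitable fence, since a cycle might leave and re-enter the block many times at no cost. We enlarge the block until each re-entry has to be paid for.

\begin{lemma}[Fence of a block]\label{lem:block}
Let $K_1,\dots,K_m$ be a separated sequence. There are pairwise disjoint sets $W_i\supseteq K_i$ such that, whenever $|W_i|\le\kappa$, some set of arcs $F_i$ has the following properties.
\begin{enumerate}
\item[(a)] A cycle that visits $K_i$ and avoids both $F_i$ and the heavy arcs contains no long arc.
\item[(b)] Every cycle $\Gamma$ satisfies $|\Gamma\cap F_i|\le8w(\Gamma)/L+\nu_i(\Gamma)$, where $\nu_i(\Gamma)$ is the number of heavy arcs of $\Gamma$ with both ends in $W_i$.
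\end{enumerate}
\end{lemma}
\begin{proof}
For $v\in V$ and $i\le m$, define
$$\varphi_i(v)=\min\Big\{L,\ \min_{x\in K_i\cup\dots\cup K_m}d(x,v)\Big\},$$
and let $\varphi_{m+1}=L$. Then $0\le\varphi_1\le\dots\le\varphi_{m+1}$, and every arc $(x,y)$ satisfies
\begin{equation}\label{eq:pot}
\varphi_i(y)\le\varphi_i(x)+w_{xy}.
\end{equation}
The functions $f_i=\varphi_{i+1}-\varphi_i$ are non negative and their sum is at most $L$. So the sets $W_i=\{v:f_i(v)>L/2\}$ are pairwise disjoint. On $K_i$ we have $\varphi_i=0$ and, by separation, $\varphi_{i+1}=L$. Hence $K_i\subseteq W_i$.

Assume $|W_i|\le\kappa$. Call a walk \emph{internal} if it stays in $W_i$ and has no heavy arc. An internal simple path or cycle has weight at most $\kappa\theta=L/8$. Let $H_i$ be the set of vertices lying on an internal walk from $K_i$ to $K_i$, possibly of length zero. Thus $K_i\subseteq H_i\subseteq W_i$. We define $F_i$ as the set of arcs leaving $H_i$.

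A cycle as in (a) cannot leave $H_i$. It is therefore internal and has weight at most $L/8<\alpha$. This proves (a).

For (b), let $v\in H_i$. There are paths of weight at most $L/8$ from $K_i$ to $v$ and from $v$ to $K_i$. By \eqref{eq:pot}, $\varphi_i(v)\le L/8$ and $\varphi_{i+1}(v)\ge7L/8$. So $f_i\ge3L/4$ on $H_i$.

Each arc of $\Gamma\cap F_i$ starts an \emph{excursion}, which follows $\Gamma$ until its first return to $H_i$. Excursions have no arc in common. An excursion is not internal, since its vertices would then belong to $H_i$. So at most $\nu_i(\Gamma)$ excursions stay in $W_i$. Each of the others goes from $f_i\ge3L/4$ to $f_i\le L/2$ and back. It contributes at least $L/2$ to the variation $\sum_{(x,y)\in\Gamma}|f_i(y)-f_i(x)|$.

By \eqref{eq:pot}, the increases of $\varphi_i$ along $\Gamma$ add up to at most $w(\Gamma)$, and its decreases add up to the same amount as its increases. This also holds for $\varphi_{i+1}$. So the variation of $f_i$ is at most $4w(\Gamma)$, and at most $8w(\Gamma)/L$ excursions leave $W_i$.
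\end{proof}

Algorithm~\ref{algo} combines the three lemmas. The set $S$ holds the vertices that have no fence yet. All distances and dual solutions refer to the initial instance.

\begin{algorithm}[ht]
\caption{FilterByFences (for $L\ge32$ and $\alpha\le n$)}\label{algo}
\begin{algorithmic}[1]
\STATE $S=V$
\WHILE{$S\neq\emptyset$}
\STATE Let $q=\kappa|S|/(16n)$ and apply Lemma~\ref{lem:order} to $S$
\FOR{each cluster with at least $q$ vertices}
\STATE Record its fence (Lemma~\ref{lem:cluster}) and remove the cluster from $S$
\ENDFOR
\STATE Merge the other clusters, in order, into blocks $K_1,\dots,K_m$, closing a block as soon as it has at least $q$ vertices
\FOR{each block $K_i$ with $|W_i|\le\kappa$ (Lemma~\ref{lem:block})}
\STATE Record its fence $F_i$ and remove $K_i$ from $S$
\ENDFOR
\ENDWHILE
\STATE Split the fences into as few groups of size at most $\lceil L/32\rceil$ as possible
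\FOR{each group}
\STATE Find an optimal solution of $(\dual)$ filtering its fences and all heavy arcs
\ENDFOR
\STATE Delete the filtered pairs and enforce AC on \textsc{AllDiff}
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Rounds for \WAD]\label{thm:wad}
There is an absolute constant $\gamma$ such that every instance has a family of at most
$$k=\left\lceil\gamma\,\frac{n\,(\ln n)^4(\ln\ln n)^2}{\alpha^2}\right\rceil$$
optimal solutions of $(\dual)$ with the following property. Deleting the pairs they filter, and then enforcing AC on \textsc{AllDiff} once, removes all the $\alpha$-inconsistent pairs. Moreover,
$$(\lfloor n/(\alpha+1)\rfloor-1)/\alpha\ \le\ \rho(n,\alpha)\ \le\ k .$$
\end{theorem}
\begin{proof}
The lower bound is Property~\ref{prop:low}, and $\rho\le k$ follows from the first statement. We prove that statement with $k_0=\lceil4128\,T\theta n/L^2\rceil$ dual solutions. This is at most $k$ for a suitable $\gamma$, since $L=\alpha/(4h)$, $h=O(\ln n\ln\ln n)$ and $T,\theta=O(\ln n)$.

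If $L<32$ or $\alpha>n$, then $k_0\ge\lceil n/\alpha\rceil$ and Property~\ref{prop:avg} applies. Otherwise we run Algorithm~\ref{algo}.

\emph{Number of iterations.} Consider one iteration of the while loop. The blocks form a separated sequence and each has fewer than $2q$ vertices. The sets $W_i$ are disjoint, so at most $n/\kappa$ blocks have $|W_i|>\kappa$. These blocks contain at most $2qn/\kappa=|S|/8$ vertices. The clusters cover at least $|S|/4$ vertices, so at least $|S|/8$ are removed from $S$. As $(7/8)^Tn<1$, there are at most $T$ iterations.

\emph{Number of groups.} In an iteration, the clusters and blocks that receive a fence are disjoint. All of them, except possibly the last block, have at least $q$ vertices. Since $L\le n$, their number is at most
$$|S|/q+1=128\,\theta n/L+1\le129\,\theta n/L .$$
There are thus at most $129\,T\theta n/L$ fences, and at most $k_0$ groups.

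\emph{Existence of the dual solutions.} Let $F$ be the union of the heavy arcs and of the $j$ fences of a group. We have $j<L/32+1\le L/16$. A cycle $\Gamma$ has at most $w(\Gamma)/\theta$ heavy arcs, and each lies inside at most one set $W_i$ per iteration. Since $2/\alpha\le8/L$, Lemmas~\ref{lem:cluster} and~\ref{lem:block}(b) give
$$|\Gamma\cap F|\ \le\ \frac{8j}{L}\,w(\Gamma)+(T+1)\frac{w(\Gamma)}{\theta}\ =\ \lambda\,w(\Gamma),\qquad\text{where }\lambda=\frac{8j}{L}+\frac12<1 .$$
Hence $w(\Gamma)>|\Gamma\cap F|$ whenever $\Gamma$ meets $F$. Lemma~\ref{lem:suf}, applied to the initial digraph, gives the required solution of $(\dual)$.

\emph{Filtering achieved.} Let $e$ be a long arc. Its head was removed from $S$ with a cluster or with a block. In the first case, $e$ belongs to a fence and is filtered. In the second case, by Lemma~\ref{lem:block}(a), every cycle through $e$ contains a filtered arc. So $e$ is either filtered or deleted by the final propagation.
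\end{proof}

In particular, one round is enough for some $\alpha=O(\sqrt n\log^2n\log\log n)$. Conversely, by Property~\ref{prop:low}, one round can be enough for all instances only if $\alpha>\sqrt n-2$.

Algorithm~\ref{algo} runs in polynomial time. It only needs distances, reachability, and the potentials of Lemma~\ref{lem:suf} with $1+\eta=1/\lambda$. Since it starts from all the distances in $G$, it is not proposed as a faster propagator. Its purpose is to show how much filtering a few dual solutions can carry.

\section*{Conclusion}

We determined how many rounds of reduced cost filtering are needed for the three constraints of \citet{claus22}. The bounds match up to two rounds for \WIS, a factor $O(\alpha^3)$ for \SP, and a polylogarithmic factor for \WAD. For AC, a linear number of rounds is needed in all three cases. For approximate filtering, deleting values brings almost no gain for the first constraint, an $\alpha$-th root for the second, and about a factor $\alpha$ for the third.

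We do not know whether the logarithmic factors of Theorem~\ref{thm:wad} can be removed. It would also be useful to find dual solutions of similar quality without computing all the distances. Our construction suggests choosing them for the supports they break, rather than for the number of values they filter directly.

\end{document}
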